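# Safe Planning in Interactive Environments at Every Closed-Loop Gain via Pooled Conformal Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that plans around a conformal prediction tube changes the behavior that the tube is meant to contain. Mirzaeedodangeh, Shekhtman, Matni and Lindemann handle this feedback by updating the tube radius episodically. They prove safety one episode at a time, and convergence when the closed-loop gain $\kappa$ is below $1/3$ and the batch sizes tend to infinity. We remove both conditions. For every finite $\kappa$, and with as little as one rollout per episode, our rule never increases the planning cost. With probability $1-\delta$, it keeps all episodes safe and converges to the smallest radius that a safe rule can reach. Under a margin condition, its error after $N$ rollouts is of order $\sqrt{(1+\kappa)\ln\ln N/N}$. We show that this order, including the gain, is optimal for Lipschitz environments. If the coverage is differentiable at the limit, the gain drops out: the same rule exceeds the target coverage $1-\alpha$ by at most $(1+o_{\mathbb P}(1))\sqrt{2\alpha(1-\alpha)\ln\ln N/N}$. This constant is optimal even when there is no interaction.

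## 1 Introduction

A vehicle among pedestrians needs a safety margin that reflects how the pedestrians move. Reducing the margin brings the vehicle closer, the pedestrians react, and the data that justified the reduction no longer describe them. We ask how far and how quickly the margin can be reduced without ever deploying an unsafe policy.

**Iterative planning with conformal prediction.** Conformal prediction (CP) turns observed trajectories into a tube that a planner can avoid [2]. Mirzaeedodangeh et al. [1] extend this approach to interactive environments. Using adversarially robust and calibration-conditional CP [3, 4], they recalibrate the radius in each episode and enlarge it by the largest effect that the next policy update can have. That effect is governed by a closed-loop gain $\kappa$. Their main convergence theorem [1, Theorem 3] shows that the radius tends to a fixed point if $\kappa<1/3$ and the number of rollouts per episode tends to infinity.

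**Small gains are restrictive.** The analytical bound on $\kappa$ can grow exponentially with the planning horizon, and the quadcopter study in [1] already uses $\kappa=0.6$. The safety guarantee also incurs a new failure probability in each episode. With bounded batches, these probabilities cannot be made summable.

**Contributions.** We give a single update rule with three properties.

1. For every finite gain and all batch sizes, it is safe in all episodes simultaneously, has monotone cost, and converges.
2. It has a finite-sample error bound whose dependence on the gain, the confidence and the sample size is matched by lower bounds for every safe rule, apart from one logarithmic term.
3. If the coverage is differentiable at the limit, it attains the optimal leading constant, which does not involve the gain. Without differentiability, no safe rule can eliminate the gain.

**Positioning relative to prior work.** The transfer step of [1] has been extended to barrier and Lyapunov controllers [5] and to robot teams [6], with episode-wise coverage guarantees. Closest to our goal is performative risk control [7], which lowers a threshold safely under any known sensitivity bound. It treats continuous losses over a horizon fixed in advance, and obtains tightness $O(\ln n/\sqrt n)$ from order $\sqrt n$ rounds of $n$ samples. We take monotone descent from [7] and from Lipschitz safe exploration [8]. The impossibility result of [9] at sensitivity one concerns a different target, the equilibrium of a retrained predictor.

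One-sided root finding goes back to Anbar [10], whose biased Robbins–Monro process overshoots only finitely often. Its constants can be tuned to make any overshoot unlikely [11]. Our guides use this biasing idea, but our safety guarantee does not depend on their accuracy. For i.i.d. data, iterated-logarithm rates and lower bounds are known [12–14], including lower bounds for almost every parameter [15]. The new points here are that the i.i.d. constant survives arbitrary Lipschitz feedback when the coverage is differentiable, and that the gain is otherwise unavoidable.

## 2 Problem Formulation

We use the model of [1]. The ego state $x_t$, its input $u_t$ and the state $y_t$ of the other agents satisfy

$$x_{t+1}=f_X(x_t,u_t),\qquad y_{t+1}=f_Y(y_t,x_t,u_t,\nu_t),\qquad t=0,\dots,T-1, \tag{1}$$

where $f_Y$ and the law of the noise are unknown. A run is safe if $H(x_{0:T},y_{0:T})\le0$. Given a fixed prediction $\hat y_{0:T}$, the score of a trajectory is $\max_t\|\hat y_t-y_t\|_2$. The tube $\mathcal C_r$ consists of the trajectories with score at most $r$. For $r\in\mathcal R:=[r_{\min},r_0]$, the planner solves

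$$\min_{u_{0:T-1}}J(x_{0:T},u_{0:T-1})\quad\text{s.t.}\quad x_{t+1}=f_X(x_t,u_t),\quad H(x_{0:T},\zeta)\le0\ \ \forall\zeta\in\mathcal C_r. \tag{2}$$

We assume that (2) has a solution $\pi^\star(r)$, with value $V(r)$. The tubes are nested, so $V$ is nondecreasing.

Let $F_r$ be the distribution function of the score under $\pi^\star(r)$. We call the family $(F_r)_{r\in\mathcal R}$ the *environment*, and write

$$p:=1-\alpha,\qquad Q_v(r):=\inf\{s:F_r(s)\ge v\},\qquad Q:=Q_p,\qquad c(r):=F_r(r).$$

A radius is *valid* if its coverage satisfies $c(r)\ge p$, or equivalently $Q(r)\le r$. For valid $r$, the policy $\pi^\star(r)$ satisfies $\mathbb P\{H\le0\}\ge1-\alpha$.

**Assumption 1.** For a known $\kappa\in[0,\infty)$, every $Q_v$ with $v\in(0,1)$ is $\kappa$-Lipschitz.

This follows from the standing assumptions of [1], with $\kappa=\beta_TL_U$. There, $\beta_T$ is the sensitivity of the trajectory to the policy, and $L_U$ is the sensitivity of the policy to the radius. By [1, Lemma 2], scores generated by the same noise at radii $r$ and $r'$ differ by at most $\kappa|r-r'|$.

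**Assumption 2.** The radius $r_0$ is valid, and $Q$ has a fixed point in $\mathcal R$.

Initial safety is secured in [1] by choosing a large valid radius. If $\kappa<1$, one step of their rule also produces such a radius with high probability [1, Theorem 1]. The fixed point exists automatically if $r_{\min}=0$.

An environment is *admissible* if it satisfies Assumptions 1 and 2. Let $r^\star$ be the largest fixed point of $Q$ in $\mathcal R$. By continuity, $Q(r)<r$ on $(r^\star,r_0]$, so every radius in $[r^\star,r_0]$ is valid.

**Running Example.** For a car passing a pedestrian, reducing the radius by one centimeter changes the pedestrian's deviation by at most $\kappa$ centimeters. A pedestrian who swerves when the car gets close may have $\kappa>1$. Then $Q$ may have several fixed points, and $r^\star$ is the first one met from above.

### 2.1 Episodic Formulation and Design Goals

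Let $\mathcal F_j$ contain the data of episodes $0,\dots,j-1$ and any internal randomness of the rule. In episode $j$, the rule deploys an $\mathcal F_j$-measurable radius $r_j\in\mathcal R$. It observes scores $s_j^{(1)},\dots,s_j^{(n_j)}$, which are i.i.d. from $F_{r_j}$ given $\mathcal F_j$. The batch sizes $n_j\ge1$ are deterministic. Put

$$N_j:=\sum_{i<j}n_i,\qquad e_j:=r_j-r^\star,\qquad J_j:=V(r_j),\qquad \mathcal S:=\{r_j\ge r^\star\text{ for all }j\}.$$

A rule is *$\delta$-safe* if, in every admissible environment, all its radii are valid with probability at least $1-\delta$. We seek a $\delta$-safe rule for which $J_{j+1}\le J_j$ and $e_j\to0$ as quickly as possible.

### 2.2 The Existing Radius Update

For $\kappa<1$, the rule of [1] computes an empirical quantile $q_j$ from episode $j$. Its two branches can be written as

$$r_{j+1}=\max\Big\{\frac{q_j+\kappa r_j}{1+\kappa},\ \frac{q_j-\kappa r_j}{1-\kappa}\Big\}. \tag{3}$$

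Keeping track of the sign of $e_j$ already removes the threshold $1/3$. All proofs are deferred to Appendix A.

**Proposition 1 (Contraction below Gain One).** *Let $Q$ be $\kappa$-Lipschitz on $[0,\infty)$ with $\kappa<1$, and let $r_0\ge0$ be arbitrary. If $|q_j-Q(r_j)|\le C$ for all $j$, then (3) satisfies*

$$|e_{j+1}|\le\Big(\frac{2\kappa}{1+\kappa}\Big)^{j}|e_1|+\frac{1+\kappa}{(1-\kappa)^2}\,C.$$

Rule (3) still needs $\kappa<1$, and it discards old data. The next section addresses both points.

## 3 An Iterative Planning Framework for Arbitrary Gains

### 3.1 Pooling Calibration Data across Policies

We apply the shrinkage branch of (3) to individual scores. Define the *transferred scores* and their quantiles by

$$z_j^{(i)}:=\frac{s_j^{(i)}+\kappa r_j}{1+\kappa},\qquad \Phi_\gamma(r):=\frac{Q_{p+\gamma}(r)+\kappa r}{1+\kappa},\quad 0\le\gamma<\alpha.$$

By Assumption 1, each $\Phi_\gamma$ is continuous and nondecreasing, whatever the value of $\kappa$. Moreover, $\Phi_0(r^\star)=r^\star$.

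A *window* $W$ is a set of consecutive episodes. Suppose it contains $M$ rollouts. For $\delta'\in(0,1)$, let $\rho$ be the least integer with $\mathbb P\{\mathrm{Bin}(M,p)\ge\rho\}\le\delta'$, as in [4]. Let $U_W(\delta')$ be the $\rho$-th smallest transferred score in $W$, or $+\infty$ if $\rho>M$. This quantity is nonincreasing in $\delta'$.

**Lemma 1 (Pooled Certificate).** *Consider an admissible environment and a rule with nonincreasing radii. Let $W$ start at episode $j$ and contain $M$ rollouts.*

*(a) If $\delta'$ is $\mathcal F_j$-measurable, then*
$$\mathbb P\{r_i\ge r^\star\ \forall i\in W,\ \ U_W(\delta')<r^\star\mid\mathcal F_j\}\le\delta'.$$

*(b) If $\gamma\in(0,\alpha)$ and $\varepsilon=\exp(-M\gamma^2/(8\alpha))$, then $\mathbb P\{U_W(\varepsilon)>\Phi_\gamma(r_j)\}\le\varepsilon$.*

**High-level intuition.** When the gain is large, each certificate permits only a small step. A union bound over all steps then pays an iterated logarithm at each of them. However, only a step that crosses $r^\star$ can cause harm, as in fixed-sequence calibration [16].

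We therefore announce a floor, called a *guide*, before observing each window. An earlier window counts against the error budget only while its floor lies below the current radius. This is related in spirit to adaptive error spending [17]. A good guide eventually stays above $r^\star$, and its windows can then be tested at levels that do not decay. The iterated logarithm is paid only in positioning the guide.

### 3.2 The Guided Planning Algorithm

For $j\ge1$, let $\bar r_j:=N_j^{-1}\sum_{i<j}n_ir_i$. Let $\hat c_j$ be the fraction of the first $N_j$ rollouts whose score was at most the radius then deployed. Put

$$b_j:=\sqrt{\frac{2\alpha(1-\alpha)\ln\ln(N_j+2)}{N_j}},\qquad w_m:=\frac1{m(m+1)},$$

so that $\sum_{m\ge1}w_m=1$. Fix an enumeration $(\phi_k,\psi_k)_{k\ge2}$ of the pairs of positive rationals. The guides are

$$g_j^1:=r_{\min},\qquad g_j^k:=\max\{r_{\min},\ \bar r_j-\phi_k(\hat c_j-p)+\psi_kb_j\}\quad(k\ge2). \tag{4}$$

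Here $\bar r_j-\phi_k(\hat c_j-p)$ is the classical root estimate for a guessed slope $1/\phi_k$ [18], and $\psi_kb_j$ is a one-sided offset in the manner of [10].

We use the dyadic windows $W(h,l):=\{l2^h,\dots,(l+1)2^h-1\}$ for $h\ge0$ and $l\ge1$. For $W=W(h,l)$, define a counter, a level and a certificate:

$$\begin{aligned}
m_W^k&:=1+\#\{0\le h'<h:\ g^k_{l2^{h'}}<r_{l2^h}\},\\
\delta_W^k&:=\delta\,w_k\,w_l\,w_{m_W^k},\\
R_W^k&:=\max\{g^k_{l2^h},\ U_W(\delta_W^k)\}.
\end{aligned}$$

The guide, counter and level are known before the window starts. After episode $j$, we set

$$\boxed{\,r_{j+1}:=\min\Big(\{r_j\}\cup\{R^k_{W(h,l)}:\ W(h,l)\text{ ends at }j,\ 1\le k\le h+1\}\Big)\,} \tag{5}$$

and deploy $\pi^\star(r_{j+1})$. An episode requires one solve of (2) and at most $\log_2^2(j+1)$ certificates. The only inputs are $\alpha,\delta,\kappa$ and $\mathcal R$.

### 3.3 Main Guarantees: Safety, Convergence, and Optimality

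Assumptions 1 and 2 hold throughout this section, with any finite $\kappa$. We begin with safety.

**Theorem 1 (Safety in All Episodes).** *Under (5), the sequences $r_j$ and $J_j$ are nonincreasing, and $\mathbb P(\mathcal S)\ge1-\delta$. In particular,*

$$\mathbb P\Big\{\mathbb P\{H(x_{j,0:T},y_{j,0:T})\le0\mid\mathcal F_j\}\ge1-\alpha\ \text{ for all }j\Big\}\ge1-\delta.$$

Rates require a margin condition, whose constants the rule does not need to know.

**Assumption 3.** There are $\mu\in(0,1+\kappa]$, $f_\star>0$ and $\gamma_\star\in(0,\alpha)$ such that, for $r\in[r^\star,r_0]$ and $0<\gamma\le\gamma_\star$,

$$r-Q(r)\ge\mu(r-r^\star),\qquad Q_{p+\gamma}(r)-Q(r)\le\gamma/f_\star.$$

If $\kappa<1$, the first inequality holds automatically with $\mu=1-\kappa$. The second follows from a density lower bound $f_\star$ near the quantile, as assumed in [1, Theorem 3]. We write

$$\lambda:=(1+\kappa)/\mu\ge1.$$

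**Theorem 2 (Convergence at Every Gain).** *Rule (5) has the following properties.*

**(P1) Consistency.** *Suppose the quantiles are unique, meaning that $F_r(s)>p$ whenever $r>r^\star$ and $s>Q(r)$. Then, for all batch sizes, $r_j\downarrow r^\star$ almost surely on $\mathcal S$.*

**(P2) Finite-sample error bound.** *Let Assumption 3 hold and $n_j\ge n\ge1$. Put $\Lambda_j:=\ln\big(32\lambda^2(1+\log_2j)^2/\delta\big)$. With probability at least $1-2\delta$, for all $j\ge1$,*

$$0\le e_j\le\frac{28}{\mu f_\star}\sqrt{\frac{\alpha\lambda\Lambda_j}{nj}}+\frac{4\lambda e_0}{j}\max\Big\{1,\frac{16\alpha\Lambda_j}{n\gamma_\star^2}\Big\}. \tag{6}$$

**(P3) Gain-free asymptotics.** *Let Assumption 3 hold and $n_j\equiv n$. Suppose that $c(r^\star)=p$ and that $c$ has a right derivative $a\in(0,\infty)$ at $r^\star<r_0$. Then, for every $\eta>0$,*

$$\mathbb P\big(\mathcal S\cap\{e_j>(1+\eta)b_j/a\}\big)\to0,\qquad \mathbb P\big(\mathcal S\cap\{c(r_j)>p+(1+\eta)b_j\}\big)\to0.$$

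These results also control performance. If $V$ is $L_V$-Lipschitz, as in [1, Theorem 4], then $0\le J_j-V(r^\star)\le L_Ve_j$ on $\mathcal S$.

We next turn to optimality. A rule can be tailored to one environment, so we assess the constant in (P3) along a family of nearby environments. For small $|\theta|$, define the *tilt*

$$F^\theta_r:=F_r+\theta\,\chi(F_r),\qquad \chi(v):=\min\{v/p,\ (1-v)/\alpha\},$$

and let $c^\theta$ be its coverage. The tilt moves probability mass $\theta$ across the $p$-quantile. Below, $r^\star$, $e_j$ and $\mathcal S$ refer to the environment in which the rule is run.

**Theorem 3 (Limits of Every Safe Rule).** *Consider any $\delta$-safe rule with $n_j\equiv n$. It may be randomized and need not be monotone.*

**(L1) The limit is optimal.** *In every admissible environment, $\mathbb P\{\inf_jr_j<r^\star\}\le\delta$.*

*For (L2) and (L3), let $\delta\le1/8$ and $\mathcal R=[1+\kappa,2+\kappa]$. Fix $f_\star>0$, $\gamma_\star=\alpha/2$, and $\mu>0$ with $|1-\mu|\le\kappa$. The environments in both parts are admissible and satisfy Assumption 3 with these constants.*

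**(L2) The gain multiplies the confidence term.** *There is an environment with affine $Q$ in which, for every $j\ge1$,*

$$\mathbb P\Big\{e_j>\min\Big\{\frac14,\ \frac1{7\mu f_\star}\sqrt{\frac{\alpha p\,\lambda\ln(1/(4\delta))}{N_j}}\Big\}\Big\}\ge\frac12.$$

**(L3) Without differentiability, the gain persists.** *There is an environment in which, for infinitely many $j$,*

$$\mathbb P\Big\{e_j>\frac{\sqrt\lambda\,b_j}{1000\,\mu f_\star}\Big\}\ge\frac12.$$

**(L4) The gain-free constant is optimal.** *Take any admissible environment with $c(r_{\min})<p<c(r_0)$, and any $\eta\in(0,1)$. There is $\theta_0>0$ such that all tilts with $|\theta|\le\theta_0$ are admissible and, for Lebesgue-almost every such $\theta$,*

$$\liminf_{j\to\infty}\ \mathbb P_\theta\big(\mathcal S\cap\{c^\theta(r_j)\le p+(1-\eta)b_j\}\big)=0.$$

## 4 Case Study

### 4.1 A One-Step Clearance Problem

The lower bounds are realized within model (1). Given an admissible environment, extend each $Q_v$ by constants outside $\mathcal R$. Take $T=1$, $\nu$ uniform on $(0,1)$, and

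$$x_1=u_0,\quad y_0=0,\quad y_1=Q_\nu(u_0),\quad \hat y_{0:1}=0,\quad J=u_0,\quad H=y_1-x_1.$$

The car chooses a clearance, and the pedestrian's excursion must not exceed it. Here $\pi^\star(r)=r$, $L_U=1$ and $\beta_T=\kappa$. The probability of safety is exactly $c(r)$, and the excess cost is exactly $e_j$. Theorem 3 therefore also applies to rules that are only required to keep the chance constraint.

For a concrete instance, let $\omega$ have density

$$\varphi(s)=2f_\star e^{2f_\star s/p}\quad(s<0),\qquad \varphi(s)=2f_\star e^{-2f_\star s/\alpha}\quad(s\ge0). \tag{7}$$

Let $r^\star$ be the midpoint of $\mathcal R=[1+\kappa,2+\kappa]$, and let the score be $\max\{0,\,r-\mu(r-r^\star)+\omega\}$. This is the environment of (L2). It satisfies the hypotheses of (P3) with $a=2f_\star\mu$. Its small tilts have positive, piecewise continuous noise densities, so (P3) applies to them too. Thus (P3) and (L4) match on the same family. Taking $\kappa=0$ and $\mu=1$ shows that the constant cannot be improved even by a rule that knows there is no interaction.

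### 4.2 Discussion

The factor $\Lambda_j$ in (6) is of order $\ln(1/\delta)+\ln\ln j+\ln\lambda$. For $\alpha\le1/2$, parts (L2) and (L3) match the first two contributions up to universal constants. We do not match the $\ln\lambda$ term, which is absorbed when $\delta\le1/\lambda$ or $\ln j\ge\lambda$.

Part (P3) is asymptotic. By (L2), no safe rule can reach its accuracy in the example above until $\ln\ln N_j$ is at least of order $\lambda\ln(1/\delta)$. At practical sample sizes, (6) is the relevant guarantee, and a tighter bound on $\kappa$ still saves data.

## Appendix A: Deferred Proofs

We write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. The letters $x$ and $y$ no longer denote states.

### A.1 Proof of Proposition 1

Write $Q(r_j)-r^\star=\sigma_je_j$ with $|\sigma_j|\le\kappa$, and let $\eta_j:=q_j-Q(r_j)$. Then

$$e_{j+1}=\max\Big\{\frac{(\sigma_j+\kappa)e_j+\eta_j}{1+\kappa},\ \frac{(\sigma_j-\kappa)e_j+\eta_j}{1-\kappa}\Big\}.$$

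Put $D:=(1+\kappa)C/(1-\kappa)^2$. One of the products $(\sigma_j\pm\kappa)e_j$ is nonnegative, so $e_{j+1}\ge-C/(1-\kappa)\ge-D$.

Now let $j\ge1$. If $e_j<0$, this lower bound gives $e_{j+1}\le(2\kappa|e_j|+C)/(1-\kappa)\le D$. If $e_j\ge0$, then $e_{j+1}\le\max\{(2\kappa e_j+C)/(1+\kappa),\,D\}$. Since $C\le(1-\kappa)D$, both cases give

$$(e_{j+1}-D)_+\le\frac{2\kappa}{1+\kappa}(e_j-D)_+.$$

Iterating proves the claim. ∎

### A.2 Proof of Lemma 1

If each of $M$ successive events has conditional probability at most $q$ given the past, their count is stochastically dominated by $\mathrm{Bin}(M,q)$.

**Part (a).** Suppose a rollout of episode $i$ has $r_i\ge r^\star$ and transferred score $z<r^\star$. Then $z<\Phi_0(r_i)$, so its score is strictly below $Q(r_i)$. That event has conditional probability at most $p$. The event in (a) requires at least $\rho$ such rollouts, and $\rho$ is $\mathcal F_j$-measurable. The definition of $\rho$ gives the bound.

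**Part (b).** Let $B$ count the transferred scores in $W$ that exceed $\Phi_\gamma(r_j)$. Since $\Phi_\gamma(r_j)\ge\Phi_\gamma(r_i)$ for $i\in W$, the count is dominated by $\mathrm{Bin}(M,\alpha-\gamma)$. Chernoff's bound and the inequality $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max\{x,y\})$ give

$$\mathbb P\{B>M(\alpha-\gamma/2)\}\le\varepsilon,\qquad \mathbb P\{\mathrm{Bin}(M,\alpha)\le M(\alpha-\gamma/2)\}\le\varepsilon.$$

If $B\le M(\alpha-\gamma/2)$, the second inequality shows that the rank at level $\varepsilon$ satisfies $\rho\le M-B$. Hence $U_W(\varepsilon)\le\Phi_\gamma(r_j)$. ∎

### A.3 Proof of Theorem 1

Monotonicity follows from (5) and the monotonicity of $V$. Define

$$D^k_{h,l}:=\{g^k_{l2^h}<r^\star\le r_{l2^h}\}\in\mathcal F_{l2^h}.$$

If $\mathcal S$ fails, take the first $j$ with $r_{j+1}<r^\star$. Then $R^k_W<r^\star$ for some $k$ and some $W=W(h,l)$ ending at $j$. All radii in $W$ are at least $r^\star$, the event $D^k_{h,l}$ occurs, and $U_W(\delta_W^k)<r^\star$. Lemma 1(a) yields

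$$\mathbb P(\mathcal S^c)\le\delta\sum_{k,l\ge1}w_kw_l\ \mathbb E\sum_{h\ge0}\mathbf 1_{D^k_{h,l}}\,w_{m^k_{W(h,l)}}.$$

Fix $k,l$ and a realization. Suppose $h$ is the $m$-th smallest index for which $D^k_{h,l}$ occurs. Each of the $m-1$ earlier such indices $h'$ satisfies $g^k_{l2^{h'}}<r^\star\le r_{l2^h}$. Hence $m^k_{W(h,l)}\ge m$, and the inner sum is at most $\sum_mw_m=1$. Thus $\mathbb P(\mathcal S^c)\le\delta$. On $\mathcal S$, every radius is valid. ∎

### A.4 Proof of Theorem 2

**Step 1: Consistency.** Fix a rational $\gamma\in(0,\alpha)$ and consider the windows $W(h,1)$. The numbers $\exp(-2^h\gamma^2/(8\alpha))$ are summable, and are eventually smaller than $\delta w_{h+1}/4\le\delta^1_{W(h,1)}$. By Lemma 1(b) and Borel–Cantelli, almost surely

$$r_{2^{h+1}}\le\max\{r_{\min},\Phi_\gamma(r_{2^h})\}\quad\text{for all large }h.$$

Suppose $r_\infty:=\lim r_j$ exceeds $r^\star$. Passing to the limit gives $r_\infty\le\Phi_\gamma(r_\infty)$, that is, $r_\infty\le Q_{p+\gamma}(r_\infty)$. Let $\gamma\downarrow0$. Uniqueness of the quantile gives $r_\infty\le Q(r_\infty)$, which is impossible above $r^\star$. This proves (P1).

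**Step 2: Contraction over one scale.** Assumption 3 gives, for $r\ge r^\star$ and $\gamma\le\gamma_\star$,

$$\Phi_\gamma(r)-r^\star\le\Big(1-\frac1\lambda\Big)(r-r^\star)+\frac{\gamma}{\lambda\mu f_\star}. \tag{8}$$

Put

$$L:=\lceil\lambda\rceil\le2\lambda,\qquad \varepsilon_h:=\frac{\delta}{8L^2(h+2)^2},\qquad \gamma_h:=\sqrt{\frac{8\alpha\ln(1/\varepsilon_h)}{n2^h}}.$$

The $L$ windows $W(h,l)$ with $L\le l<2L$ tile $[L2^h,L2^{h+1})$. Each has $\delta_W^1\ge\varepsilon_h$, because $m_W^1\le h+1$.

Call $h$ *bad* if $\gamma_h\le\gamma_\star$ and one of these windows has $U_W(\delta_W^1)>\Phi_{\gamma_h}(r_{l2^h})$. By Lemma 1(b), this has probability at most $L\varepsilon_h$, and $\sum_hL\varepsilon_h\le\delta$.

Suppose that $\mathcal S$ holds, $\gamma_h\le\gamma_\star$, and $h$ is not bad. Apply (8) to the $L$ windows in turn, using $g^1\le r^\star$ and $(1-1/\lambda)^L\le1/2$. This gives

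$$e_{L2^{h+1}}\le\tfrac12e_{L2^h}+\frac{\gamma_h}{\mu f_\star}. \tag{9}$$

**Step 3: Finite-sample bound.** With probability at least $1-2\delta$, the event $\mathcal S$ holds and no scale is bad. If $j<2L$, the second term of (6) is at least $e_0$. Otherwise, choose $\bar h$ with $L2^{\bar h}\le j<L2^{\bar h+1}$, so that $2^{-\bar h}\le4\lambda/j$.

Put $\bar\gamma_h:=\sqrt{8\alpha\Lambda_j/(n2^h)}$. Then $\gamma_h\le\bar\gamma_h$ for $h<\bar h$. The least $h_0\ge0$ with $\bar\gamma_{h_0}\le\gamma_\star$ satisfies $2^{h_0}\le\max\{1,16\alpha\Lambda_j/(n\gamma_\star^2)\}$. Unrolling (9) from $h_0$ gives

$$e_j\le2^{h_0-\bar h}e_0+\frac{\bar\gamma_{\bar h}}{\mu f_\star}\sum_{i\ge1}2^{1-i/2}.$$

This inequality is trivial if $h_0\ge\bar h$. Since $\sqrt{32}\sum_{i\ge1}2^{1-i/2}<28$, part (P2) follows.

Almost surely, only finitely many scales are bad. Starting the recursion after the last of them adds at most a random multiple of $1/j$ to (6). Hence, when $n_j\equiv n$, there is a deterministic $C_0$ with

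$$\limsup_j e_j/b_j<C_0\quad\text{almost surely on }\mathcal S. \tag{10}$$

**Step 4: A good guide.** We now assume the hypotheses of (P3). Almost sure statements refer to $\mathcal S$. Put

$$\xi_j:=\hat c_j-\frac1j\sum_{i<j}c(r_i).$$

Then $N_j\xi_j$ is a sum of $N_j$ martingale differences bounded by one. Their conditional variances tend to $\alpha p$ on $\mathcal S$.

We use the martingale law of the iterated logarithm [19]: a martingale $X_N$ with bounded increments and predictable variation $\langle X\rangle_N$ satisfies

$$\limsup_N\frac{|X_N|}{\sqrt{2\langle X\rangle_N\ln\ln\langle X\rangle_N}}\le1\quad\text{almost surely on }\{\langle X\rangle_N\to\infty\}.$$

It gives $\limsup_j|\xi_j|/b_j\le1$. Also, $\mathbb E\xi_j^2\le1/N_j$, so $\xi_j/b_j\to0$ in probability.

Let $\bar e_j:=\bar r_j-r^\star$. Since $j^{-1}\sum_{1\le i<j}b_i\sim2b_j$, (10) gives $0\le\bar e_j\le2C_0b_j$ eventually. Differentiability and (10) give $c(r_i)-p-ae_i=o(b_i)$. Therefore

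$$\hat c_j-p=a\bar e_j+\xi_j+o(b_j).$$

Fix $\eta>0$, and choose $k\ge2$ with

$$0\le1-a\phi_k\le\frac{\eta}{2aC_0},\qquad \frac{1+\eta}a\le\psi_k\le\frac{1+2\eta}a.$$

Before clipping at $r_{\min}$, guide $k$ equals

$$r^\star+(1-a\phi_k)\bar e_j-\phi_k\xi_j+\psi_kb_j+o(b_j).$$

The two bounds on $\xi_j$ now imply

$$\liminf_j\frac{g_j^k-r^\star}{b_j}\ge\frac\eta a\ \text{ a.s.},\qquad \mathbb P\Big(\mathcal S\cap\Big\{g_j^k-r^\star>\frac{(1+4\eta)b_j}{a}\Big\}\Big)\to0. \tag{11}$$

**Step 5: Its counters are bounded.** By (10) and (11), there is a finite random $j^\circ$ such that, for all $i\ge j^\circ$,

$$g_i^k-r^\star\ge\frac{\eta b_i}{2a},\qquad e_i\le C_0b_i,\qquad b_{2i}\le0.8\,b_i.$$

Suppose $h'$ is counted in $m^k_{W(h,l)}$. The case $l2^{h'}<j^\circ$ accounts for at most $1+\log_2j^\circ$ indices. In the other case,

$$\frac{\eta}{2a}b_{l2^{h'}}<e_{l2^h}\le C_0\,0.8^{\,h-h'}b_{l2^{h'}},$$

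which bounds $h-h'$ by a constant. Hence $\bar m:=\sup_Wm_W^k$ is almost surely finite.

**Step 6: The radius keeps up with the guide.** Fix integers $K\ge1$ and $L'>K+1$ such that

$$2C_0(1-1/\lambda)^K\le\eta/a,\qquad (1+4\eta)\big(1-(K+1)/L'\big)^{-1/2}\le1+5\eta.$$

For large $j$, choose $h$ with $L'2^h\le j<L'2^{h+1}$, and put $l:=\lfloor j2^{-h}\rfloor$. Define $j_i:=(l-K+i)2^h$ for $0\le i\le K$, and $W_i:=W(h,l-K+i)$ for $0\le i<K$. Since $(1-(K+1)/L')j\le j_i\le j$, we have $(1+4\eta)b_{j_i}\le(1+5\eta)b_j$.

Apply Lemma 1(b) to these $K$ windows with $\gamma:=\mu f_\star b_j/a$. The resulting $\varepsilon$ tends to zero, because $n2^hb_j^2\ge N_jb_j^2/(2L')\to\infty$. In contrast, their levels satisfy

$$\delta^k_{W_i}\ge\delta\,w_k\,w_{2L'}\,w_{\bar m},$$

and the right side is a positive random variable that does not depend on $j$. For large $j$, we also have $k\le h+1$ and $\gamma\le\gamma_\star$.

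Put $\zeta:=(1+5\eta)b_j/a$. On $\mathcal S$, outside an event of vanishing probability, we thus have $e_{j_0}\le2C_0b_j$ and, for all $i<K$,

$$g^k_{j_i}-r^\star\le\zeta,\qquad U_{W_i}(\delta^k_{W_i})\le\Phi_\gamma(r_{j_i}).$$

By (5) and (8), $(e_{j_{i+1}}-\zeta)_+\le(1-1/\lambda)(e_{j_i}-\zeta)_+$. Consequently,

$$e_j\le e_{j_K}\le\zeta+2C_0(1-1/\lambda)^Kb_j\le(1+6\eta)b_j/a.$$

Since $\eta$ was arbitrary, the first claim of (P3) follows. The second follows from $c(r^\star+e)-p=ae+o(e)$. ∎

### A.5 Proof of Theorem 3, Parts (L1)–(L3)

**Step 1: Proof of (L1).** The environment $F'_r:=F_{\max\{r,r^\star\}}$ is admissible, and every $r<r^\star$ is invalid in it. Under $F$ and $F'$, the run has the same law up to and including the choice of the first radius below $r^\star$. Safety under $F'$ proves (L1).

**Step 2: A family of environments.** A *profile* is a function $d$ on $\mathcal R=[1+\kappa,2+\kappa]$ that has a zero and whose difference quotients lie in $[\mu,1+\kappa]$. It defines the score $\max\{0,r-d(r)+\omega\}$, with $\omega$ as in (7). We write $\mathbb P_d$ for the law of the run.

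The function $r-d(r)$ is nonnegative and $\kappa$-Lipschitz, and $\mathbb P\{\omega\le0\}=p$. Hence the environment is admissible, $Q(r)=r-d(r)$, and $r^\star$ is the zero of $d$. For $\gamma\le\alpha/2$,

$$Q_{p+\gamma}(r)-Q(r)=\frac{\alpha}{2f_\star}\ln\frac{\alpha}{\alpha-\gamma}\le\frac\gamma{f_\star},$$

so Assumption 3 holds.

Let $I(\Delta)$ be the relative entropy of $\omega$ with respect to $\omega+\Delta$. Differentiating under the expectation gives

$$I'(\Delta)=\frac{2f_\star}{\alpha p}\big(\mathbb P\{\omega\le\Delta\}-p\big).$$

Since $\varphi\le2f_\star$, it follows that $I(\Delta)\le2f_\star^2\Delta^2/(\alpha p)$. Take profiles $d,d'$, a stopping time $\tau$, and $A\in\mathcal F_{\tau\wedge j}$. The chain rule and data processing, used as in [20], give

$$\mathrm{kl}\big(\mathbb P_d(A),\mathbb P_{d'}(A)\big)\le\frac{2nf_\star^2}{\alpha p}\,\mathbb E_d\sum_{i<\tau\wedge j}\big(d(r_i)-d'(r_i)\big)^2. \tag{12}$$

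**Step 3: Proof of (L2).** Let $y$ be the midpoint of $\mathcal R$, and let $d(r):=\mu(r-y)$. Suppose $\mathbb P_d\{e_j\le\epsilon\}>1/2$ for some $\epsilon\in(0,1/4]$. For $x\in(y+\epsilon,y+2\epsilon]$, define

$$d_x(r):=\min\{d(r),(1+\kappa)(r-x)\},\qquad \tau_x:=\min\{i:r_i<x\}.$$

The profile $d_x$ drops steeply to its zero at $x$. We have $\mathbb P_d\{\tau_x\le j\}>1/2$, whereas $\mathbb P_{d_x}\{\tau_x\le j\}\le\delta$ by (L1).

For $r\ge x$, the two profiles differ by at most $2\mu\epsilon$, and they differ only if $(\lambda-1)(r-x)<2\epsilon$. For fixed $r$ and uniform $x$, this condition and $r\ge x$ hold together with probability at most $\min\{1,2/(\lambda-1)\}\le3/\lambda$. Averaging (12) over $x$ gives

$$\frac12\ln\frac1{4\delta}\le\mathrm{kl}(\tfrac12,\delta)\le\frac{24f_\star^2\mu^2\epsilon^2N_j}{\alpha p\lambda}.$$

The threshold in (L2) violates this inequality, since $49>48$. This proves (L2).

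**Step 4: A profile with a steep drop at every scale.** Put $j_k:=k!$ and

$$\epsilon_k:=\frac{16\sqrt\lambda\,b_{j_k}}{1000\,\mu f_\star}.$$

Then $\ln\ln N_{j_k}\sim\ln k$ and $\epsilon_{k+1}/\epsilon_k\to0$. Choose $k_0$ so that $\epsilon_{k_0}\le1/4$ and $\epsilon_{k+1}\le\epsilon_k/100$ for $k\ge k_0$. Given a sequence $v=(v_k)_{k\ge k_0}$ in $[0,1]$, set

$$y_{k_0}:=y,\qquad x_k:=y_k+(1+v_k)\epsilon_k,\qquad y_{k+1}:=x_k-3\epsilon_{k+1}.$$

The intervals $[y_k,x_k]$ are nested. They shrink to a point $r^\star$, which lies in $[x_k-3\epsilon_{k+1},x_k]$ for every $k$. Define

$$D_k(r):=\max\{(1+\kappa)(r-x_k),\ \mu(r-y_{k+1})\},\qquad d(r):=\min\Big\{\mu(r-y),\ \inf_{k\ge k_0}D_k(r)\Big\}.$$

Maxima and finite-valued infima preserve the bounds on difference quotients, and $D_k(r^\star)\downarrow0$. Thus $d$ is a profile with zero $r^\star$.

For $k>k_0$, let $d^{<k}$ be defined like $d$, using only the $D_i$ with $i<k$. It depends only on $(v_i)_{i<k}$. For $i\ge k$,

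$$\begin{aligned}
d^{<k}(r)\le D_{k-1}(r)&\le\max\{(1+\kappa)(r-x_k),\ \mu(r-y_k)\},\\
D_i(r)&\ge\max\{(1+\kappa)(r-x_k),\ \mu(r-x_k)\}.
\end{aligned}$$

Since $x_k-y_k\le2\epsilon_k$, we obtain

$$0\le d^{<k}-d\le2\mu\epsilon_k,\qquad d(r)=d^{<k}(r)\ \text{ if }\ (\lambda-1)(r-x_k)\ge2\epsilon_k. \tag{13}$$

**Step 5: The next drop is hard to locate.** Draw the coordinates of $v$ independently and uniformly. For a fixed large $k$, let $v'$ agree with $v$ before index $k$. Draw $v'_k$ uniformly from $[7/8,1]$ and all later coordinates uniformly from $[0,1]$, independently of each other and of $v$. The law of $v'$ has density at most $8$ with respect to that of $v$.

Primes denote quantities built from $v'$. Let $\tau$ and $\tau'$ be the first episodes with radius below $r^\star$ and $r'^\star$, respectively. On $G:=\{v_k\le3/4\}$,

$$r'^\star\ge x_k+\epsilon_k/8-3\epsilon_{k+1}>r^\star+\epsilon_k/16. \tag{14}$$

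By (13), $|d-d'|\le2\mu\epsilon_k$. On $G$, an episode $i<\tau'$ can have $d(r_i)\ne d'(r_i)$ only if

$$x'_k\le r_i+3\epsilon_{k+1}\quad\text{and}\quad(\lambda-1)(r_i-x'_k)<2\epsilon_k.$$

Given $v$ and the run under $d$, the point $x'_k$ is uniform on an interval of length $\epsilon_k/8$. For large $k$, these two conditions therefore hold with probability at most

$$\min\Big\{1,\ \frac{16}{\lambda-1}+\frac{24\epsilon_{k+1}}{\epsilon_k}\Big\}\le\frac{18}\lambda.$$

Let $\mathcal K(v,v')$ be the right side of (12), with stopping time $\tau'$ and horizon $j_k$. For large $k$,

$$\mathbb E[\mathbf 1_G\mathcal K]\le\frac{144f_\star^2\mu^2\epsilon_k^2N_{j_k}}{\alpha p\lambda}\le0.074\ln\ln(N_{j_k}+2)\le0.1\ln k. \tag{15}$$

**Step 6: Proof of (L3).** Suppose that no profile from Step 4 has the property in (L3). Then, for every $v$, we have $\mathbb P_d\{e_{j_k}\le\epsilon_k/16\}>1/2$ for all large $k$.

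Call $(v,v')$ *good* if this inequality holds at $k$, the event $G$ occurs, and $\mathcal K\le0.2\ln k$. By (15) and Markov's inequality, good pairs have probability at least $3/4-1/2-o(1)\ge1/5$.

For a good pair, (14) gives $\mathbb P_d\{\tau'\le j_k\}>1/2$. Since $N_{j_{k-1}}\epsilon_k^2\to0$, Pinsker's inequality, (12) and (L1) give

$$\mathbb P_d\{\tau'\le j_{k-1}\}\le\delta+o(1)\le1/4,$$

uniformly over the pairs. Thus $A:=\{j_{k-1}<\tau'\le j_k\}$ satisfies $\mathbb P_d(A)\ge1/4$. Using (12) and $\mathrm{kl}(q,q')\ge q\ln(1/q')-\ln2$, we obtain $\mathbb P_{d'}(A)\ge k^{-0.8}/16$.

Averaging over the pairs and using the density bound gives

$$8\,\mathbb E_v\big[\mathbb P_d\{j_{k-1}<\tau\le j_k\}\big]\ge k^{-0.8}/80\quad\text{for all large }k.$$

The events on the left are disjoint in $k$, so the left side is summable. The right side is not. This contradiction proves (L3). ∎

### A.6 Proof of Theorem 3, Part (L4)

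**Step 1: A common sample space.** Generate each score as $Q_\nu(r)$ from a fresh variable $\nu$. Under $\mathbb P_\theta$, let $\nu$ have density $1+\theta/p$ on $(0,p]$ and $1-\theta/\alpha$ on $(p,1)$. The score then has distribution function $F_r^\theta$.

Every quantile of the tilted environment is a fixed quantile of the original one, so Assumption 1 holds. For small $|\theta|$, we have $c^\theta(r_{\min})<p<c^\theta(r_0)$, which gives Assumption 2. Likelihood ratios between tilts depend only on the indicators $\mathbf 1\{\nu\le p\}$, which are i.i.d. Bernoulli$(p+\theta)$.

Let $\tau_\theta:=\min\{j:c^\theta(r_j)<p\}$. Since $c^\theta=c+\theta\chi(c)$, this time is nondecreasing in $\theta$. Put

$$j_k:=k!,\qquad \Delta_k:=(1-\eta/2)b_{j_k},\qquad \theta':=\theta-\Delta_k,$$

and define

$$A_k(\theta):=\{\tau_\theta>j_k,\ c^\theta(r_{j_k})\le p+(1-\eta)b_{j_k}\},\qquad B_k(\theta):=\{j_{k-1}<\tau_\theta\le j_k\}.$$

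At $j=j_k$, the event in (L4) is contained in $A_k(\theta)$. Below, $\theta_0$ is sufficiently small, $k$ is large, and all estimates are uniform over $|\theta|\le\theta_0$.

**Step 2: A tight radius is invalid for a nearby tilt.** On $A_k(\theta)$, we have $|c(r_{j_k})-p|\le\theta_0+b_{j_k}$, so $\chi(c(r_{j_k}))\ge1-\eta/2$. Hence

$$c^{\theta'}(r_{j_k})\le p+\big(1-\eta-(1-\eta/2)^2\big)b_{j_k}<p.$$

It follows that

$$A_k(\theta)\subseteq B_k(\theta')\cup\{\tau_{\theta'}\le j_{k-1}<\tau_\theta\}. \tag{16}$$

**Step 3: Early failures cancel on average.** Put $\Gamma_k(\theta):=\mathbb P_\theta\{\tau_\theta\le j_{k-1}\}$. Since $\tau_{\theta'}\le\tau_\theta$ and $N_{j_{k-1}}\Delta_k^2\to0$, Pinsker's inequality gives

$$\mathbb P_\theta\{\tau_{\theta'}\le j_{k-1}<\tau_\theta\}\le\Gamma_k(\theta-\Delta_k)-\Gamma_k(\theta)+o(1).$$

The integral of the right side over $[-\theta_0,\theta_0]$ is at most $\Delta_k+o(1)$, which tends to zero.

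**Step 4: Change of measure.** Under $\mathbb P_\theta$, the log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta'}$ for the first $N_{j_k}$ variables has variance $O(\ln k)$. Its mean is

$$N_{j_k}\,\mathrm{kl}(p+\theta,p+\theta')=(1+o(1))\frac{(1-\eta/2)^2\,\alpha p}{(p+\theta)(\alpha-\theta)}\ln k\le(1-\eta/2)\ln k.$$

By Chebyshev's inequality, it exceeds $(1-\eta/4)\ln k$ with probability $o(1)$. Therefore

$$\mathbb P_\theta(B_k(\theta'))\le k^{1-\eta/4}\,\mathbb P_{\theta'}(B_k(\theta'))+o(1).$$

Combining this with (16) and Step 3 yields

$$\int_{-\theta_0}^{\theta_0}\mathbb P_\theta(A_k(\theta))\,d\theta\le k^{1-\eta/4}\int_{-2\theta_0}^{2\theta_0}\mathbb P_\theta(B_k(\theta))\,d\theta+o(1).$$

For each $\theta$, the events $B_k(\theta)$ are disjoint, so the integrals on the right are summable in $k$. Since $\sum_kk^{-(1-\eta/4)}=\infty$, the right side has lower limit zero. Fatou's lemma gives $\liminf_k\mathbb P_\theta(A_k(\theta))=0$ for almost every $\theta\in[-\theta_0,\theta_0]$, which proves (L4). ∎
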